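\documentclass[12pt,letterpaper]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=1in]{geometry}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newtheorem{remark}{Remark}

\begin{document}
\title{Stratifying on Treatment Status\\Without Knowing the Fraction Treated}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
A sample stratified on an endogenous treatment can be reweighted to recover the local average treatment effect if the population fraction treated is known. We show that the instrument can reveal this fraction, and we determine exactly when it does. We construct confidence sets for the fraction and the effect that are valid in finite samples, and we prove matching lower bounds on their length. If the data come from a normal selection model with a binary instrument, which the researcher need not know, the optimal length for the fraction is $n^{-\rho^2/(1+\rho^2)+o(1)}$, where $\rho$ is the weaker of the two selection correlations. A normally distributed instrument gives a faster rate, which we also find.
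\end{abstract}

\section{Introduction}

Evaluation data are often assembled from one sample of participants and another of nonparticipants. The researcher chooses the two sample sizes, so they say nothing about the fraction $\pi$ of the population that is treated. Outside information on $\pi$ is often unavailable (Heckman and Todd, 2009).

This matters for instrumental variables. Selecting the sample on treatment biases the Wald ratio (Swanson et al., 2015). Hahn, Ham, Ridder and Sheng (2024) recover the local average treatment effect (LATE) with weights that depend on $\pi$. For unconfounded treatment, Song and Yu (2022) let $\pi$ vary over a range supplied by the researcher. The classical literature on choice-based sampling can estimate $\pi$ from the sample, but it relies on a parametric choice model (Manski and McFadden, 1981; Cosslett, 1981).\footnote{Similarly, Chatterjee and Carroll (2005) identify prevalence in a case-control study from a logistic model with independent risk factors.} We ask whether the nonparametric assumptions that define the LATE already determine $\pi$.

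They often do, although stratification appears to erase this number. Suppose that the treated units in some range of outcomes include no compliers. The instrument played no part in their selection, so its distribution among them is its population distribution. That distribution is also a mixture of the distributions in the two strata, with weight $\pi$, and we can solve for the weight. Ranges with almost no compliers arise when selection depends on potential outcomes. Endogeneity therefore both creates the need for $\pi$ and supplies the information about it.

The researcher does not have to assume that such a range exists. The treated stratum always bounds $\pi$ from above, and the control stratum bounds it from below. Each bound is an extremum, the kind of functional for which only one-sided inference is possible in general (Donoho, 1988). Here the two available sides are the two that we need. We obtain a two-sided interval that is valid in every population and shrinks to a point whenever the bounds meet.

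We make three contributions. First, we characterize the identified sets for $\pi$ and the LATE and give necessary and sufficient conditions for point identification.\footnote{We use the testable implications of instrument validity due to Balke and Pearl (1997) and Heckman and Vytlacil (2005), which Kitagawa (2015) shows to be sharp. Extreme outcomes are used for identification in selection models by D'Haultf{\oe}uille and Maurel (2013). Related conditions identify mixture weights in Blanchard, Lee and Scott (2010) and Jochmans, Henry and Salani\'e (2017). The latter obtain two-sided inference by assuming tail dominance at a sufficient rate. Our coverage results need no tail dominance.} Second, we construct confidence sets that require no choice of threshold or bandwidth. With a binary instrument and a shape condition, the set for $\pi$ is within a factor of order $\sqrt{\log n}$ of the shortest possible at each population, and this factor is unavoidable.\footnote{Searching over intervals with variance weights follows D\"umbgen and Spokoiny (2001) and Armstrong (2014). Armstrong (2014, 2015) also studies identification at infinity and the cost of adaptation. A benchmark for each distribution separately is used by Cai, Low and Xia (2013). These papers do not consider an unknown sampling weight.} Third, we find the exact exponent of the optimal length at the normal selection model, for bounded and unbounded instruments.

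\section{Identification}

Let $Z$ be a real-valued instrument with distribution $G$. By a \emph{population} we mean a model
\[
D=1\{U\le p(Z)\},\qquad Y=DY_1+(1-D)Y_0,
\]
where $(U,Y_0,Y_1)$ is independent of $Z$, $U$ is uniform on $(0,1)$, $p:\mathbb R\to[0,1]$ is nondecreasing, and $p(Z)$ is not almost surely constant. This is the model of Imbens and Angrist (1994) in the form given by Vytlacil (2002). There are no covariates. Let $\pi\equiv\Pr(D=1)$, and let $P_d$ be the distribution of $(Y,Z)$ given $D=d$. A stratified sample identifies $(P_0,P_1)$ and nothing else.

Fix $z^\circ$ such that $J\equiv1\{Z>z^\circ\}$ is not constant. When $Y$ is integrable, let $\beta\equiv\mathrm{Cov}(Y,J)/\mathrm{Cov}(D,J)$. This is the LATE if $Z$ is binary and a weighted average of LATEs otherwise. Write $\Gamma_d\equiv\mathrm{Cov}(Y,J|D=d)$, and let $\Delta_Y$ and $\Delta_J>0$ be the differences in the means of $Y$ and $J$ between treated and controls. Because
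\[
\mathrm{Cov}(Y,J)=\pi\Gamma_1+(1-\pi)\Gamma_0+\pi(1-\pi)\Delta_Y\Delta_J,\qquad
\mathrm{Cov}(D,J)=\pi(1-\pi)\Delta_J,
\]
we have $\beta=\beta(\pi)$ for the identified function
\begin{equation}\label{beta}
\beta(a)\equiv\Delta_Y+\frac1{\Delta_J}\left(\frac{\Gamma_1}{1-a}+\frac{\Gamma_0}{a}\right).
\end{equation}

\subsection{Identified Set}

Let $\Pi$ be the set of fractions treated among all populations that generate $(P_0,P_1)$. A candidate fraction $a$ implies the instrument distribution
\[
G_a(A)\equiv aP_1(\mathbb R\times A)+(1-a)P_0(\mathbb R\times A).
\]
A \emph{triple} $(S,A,B)$ consists of three intervals, possibly single points, with every point of $A$ below every point of $B$. Moving the instrument from $A$ to $B$ can only add treated units with outcomes in $S$, and can only remove such controls. The candidate must therefore satisfy
\begin{align}
P_1(S\times A)\,G_a(B)&\le P_1(S\times B)\,G_a(A),\label{T}\\
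P_0(S\times B)\,G_a(A)&\le P_0(S\times A)\,G_a(B).\label{C}
\end{align}

\begin{proposition}\label{prop:set}
$\Pi$ is the set of $a\in(0,1)$ that satisfy (\ref{T}) and (\ref{C}) for all triples. It is an interval, closed in $(0,1)$. The identified set for $\beta$ is $\{\beta(a):a\in\Pi\}$.
\end{proposition}

For $Z\in\{0,1\}$, let $q_d\equiv\Pr(Z=1|D=d)$ and $r_d(y)\equiv\Pr(Z=1|Y=y,D=d)$. The inequalities reduce to
\[
\operatorname*{ess\,sup}_y r_0(y)\le aq_1+(1-a)q_0\le\operatorname*{ess\,inf}_y r_1(y),
\]
where each extremum is taken within its own stratum.

\subsection{Point Identification}

Write $p_A\equiv\Pr(D=1|Z\in A)$ and $m_d(S,A)\equiv\Pr(Y\in S,D=d|Z\in A)$, and define
\[
\theta_1\equiv1-\frac{m_1(S,A)}{m_1(S,B)},\qquad
\theta_0\equiv1-\frac{m_0(S,B)}{m_0(S,A)},\qquad
\lambda_d\equiv\inf_{\mathcal T_d}\frac{\theta_d}{p_B-p_A}.
\]
Here $\mathcal T_d$ is the set of triples for which $G(A),G(B)>0$, $p_A<p_B$, and the denominator in $\theta_d$ is positive. With a binary instrument, $\theta_d$ is the share of compliers among the units with $D=Z=d$ and $Y\in S$.

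\begin{proposition}\label{prop:point}
(i) $\sup\Pi=\pi$ if and only if $\lambda_1=0$, and $\inf\Pi=\pi$ if and only if $\lambda_0=0$.

(ii) $\beta$ is point identified if and only if $\lambda_0=\lambda_1=0$ or $\Gamma_0=\Gamma_1=0$.

(iii) $\Pi=(0,1)$ if and only if $Y$ and $Z$ are independent given $D$. In that case $\beta=\Delta_Y$.
\end{proposition}

By (iii), the sample is completely uninformative about $\pi$ only when $\pi$ is not needed. To apply (i), note that $m_d(S,\cdot)\le\Pr(Y_d\in S)$ gives
\begin{equation}\label{theta}
\theta_1\le\Pr(D=0|Y_1\in S,Z\in A),\qquad
\theta_0\le\Pr(D=1|Y_0\in S,Z\in B).
\end{equation}
Consider the Roy model $D=1\{Y_0-Y_1\le Z\}$, where $Y_0$ and $Y_1$ are independent, continuous, and unbounded above. Fix bounded $A$ and $B$ with $p_A<p_B$, and take $S=(y,\infty)$. Both bounds in (\ref{theta}) vanish as $y\to\infty$, so $\pi$ and $\beta$ are point identified. The same argument applies to the normal selection model of Section \ref{sec:normal}, using the appropriate tail of each outcome. A binary instrument suffices in both examples, and identification holds among all populations, including those of neither form.

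\begin{remark}
Point identification can fail. With a binary instrument, $\lambda_1>0$ if there are no always-takers, or if $Y_1$ has finite support and compliers occur at every value.
\end{remark}

\begin{remark}
Treating the stratified sample as a random sample amounts to setting $a$ equal to the sample fraction treated. If $\lambda_0=\lambda_1=0$, any difference between that fraction and $\pi$ makes a valid instrument violate the usual testable implications.
\end{remark}

\section{Inference}

We observe independent random samples of sizes $n_d\ge2$ from $P_d$, $d=0,1$. Let $n\equiv n_0+n_1$. In statements about rates and limits, $n_0/n$ and $n_1/n$ are bounded away from zero. Fix $\alpha\in(0,1/2)$. A confidence set for $\pi$ is \emph{honest} if its coverage is at least $1-\alpha$ in every population. Inference on a mean needs a moment bound, so for $\beta$ we require coverage in every population with $E[Y^2|D=d]\le L$, $d=0,1$, where $L\ge1$ is known. The length of a set means its diameter.

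\subsection{Confidence Sets}

Let $\hat P_d$ be the empirical distribution in stratum $d$. For a rectangle $R$, define
\[
P_d^{\pm}(R)\equiv\left(\sqrt{\hat P_d(R)}\pm t_d\right)_+^2,\qquad
t_d\equiv\frac{2+\sqrt{\log(4n_d^5/\alpha)}}{\sqrt{n_d}},
\]
and define $G_a^\pm$ as $G_a$ with $P_d^\pm$ in place of $P_d$. Let $\hat\Pi$ be the set of $a\in(0,1)$ such that, for all triples,
\begin{equation}\label{hat}
\begin{aligned}
P_1^-(S\times A)\,G_a^-(B)&\le P_1^+(S\times B)\,G_a^+(A),\\
P_0^-(S\times B)\,G_a^-(A)&\le P_0^+(S\times A)\,G_a^+(B).
\end{aligned}
\end{equation}
These are finitely many linear inequalities in $a$, so $\hat\Pi$ is an interval. If it is empty, the model is rejected.

The function (\ref{beta}) depends on six moments, the means of $Y$, $J$ and $YJ$ in each stratum. Let $\hat{\mathcal B}$ collect its values when $a\in\hat\Pi$, each moment of stratum $d$ is within $\sqrt{12L/(\alpha n_d)}$ of its sample analog, and $\Delta_J>0$.

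For a triple, let $\mu_d$ be the smaller of $\Pr(D=d,Y\in S,Z\in A)$ and $\Pr(D=d,Y\in S,Z\in B)$. With $t\equiv\max(t_0,t_1)$, define
\begin{equation}\label{b}
b_d\equiv\inf_{\mathcal T_d}\frac{\theta_d+16\,t/\sqrt{\mu_d}}{p_B-p_A}.
\end{equation}

\begin{proposition}\label{prop:CI}
On an event $\mathcal E$ of probability at least $1-\alpha/(2n_0)-\alpha/(2n_1)$,
\[
\Pi\subset\hat\Pi\subset[\pi-b_0,\ \pi+b_1].
\]
The sets $\hat\Pi$ and $\hat{\mathcal B}$ are honest. In every population, the endpoints of $\hat\Pi$ converge in probability to those of $\Pi$.
\end{proposition}

The bound (\ref{b}) balances the share of compliers in a range of outcomes against the number of observations there. The interval achieves the best balance without knowing where it occurs. We now compare it with all other honest sets.

\subsection{Binary Instrument}

Let $Z\in\{0,1\}$, $q\equiv\Pr(Z=1)$ and $p_z\equiv p(z)$, with $0<p_0<p_1<1$. Let $H$ be the distribution of $Y$ given $D=Z=1$, and let $\vartheta(y)$ be the probability of being a complier given $Y=y$ and $D=Z=1$. Define
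\[
\delta_n\equiv\max\{x\in(0,1]:\ x^2H(\vartheta<x)\le1/n\}.
\]
The maximum exists by left continuity. We state the result for the upper endpoint. The lower endpoint is governed in the same way by the units with $D=Z=0$.

\begin{proposition}\label{prop:binary}
The following hold with constants $c,C>0$ that depend only on $\alpha,q,p_0,p_1$, the lower bound on $n_d/n$ and, in (i), on $\gamma$.

(i) For any $\gamma>0$, any population and any honest set $\mathcal C$,
\[
\Pr(\sup\mathcal C\ge\pi+c\,\delta_n)\ge1-\alpha-\gamma.
\]

(ii) If every set $\{\vartheta<x\}$ is a union of at most $k$ intervals, then on $\mathcal E$
\[
\sup\hat\Pi\le\pi+C\delta_n\sqrt{k\log n}.
\]

(iii) For any honest sets $\mathcal C_n$, there is a sequence of populations with the given $(q,p_0,p_1)$ and with $k=2$ along which
\[
\Pr\left(\sup\mathcal C_n\ge\pi+c\,\delta_n\sqrt{\log n}\right)\ge1-\alpha-o(1).
\]
\end{proposition}

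Part (i) applies even to an honest set designed for the population at hand. The condition in (ii) holds with $k=1$ if the complier share is monotone in the outcome, and with $k=2$ if it has a single peak. The procedure does not use $k$. If $\pi<\sup\Pi<1$, we can apply the proposition to the observationally equivalent population with fraction $\sup\Pi$. It then describes how far a confidence set extends beyond the identified set.

\subsection{Normal Selection Model}\label{sec:normal}

Suppose that the data come from $D=1\{V\le Z\}$, where $V$ is standard normal and $(V,Y_0,Y_1)$ is independent of the nondegenerate instrument $Z$. Each pair $(V,Y_d)$ is bivariate normal with correlation $\rho_d$, $0<|\rho_d|<1$. Suppose also that
\[
\lim_{x\to\infty}\frac{-2\log\Pr(Z>x)}{x^2}=\lim_{x\to\infty}\frac{-2\log\Pr(Z<-x)}{x^2}=\tau\in(0,\infty].
\]
A bounded instrument has $\tau=\infty$, and a normal instrument has $\tau=1/\mathrm{Var}(Z)$. Let $\eta\equiv1/(2+\tau)$ and $\rho\equiv\min(|\rho_0|,|\rho_1|)$, and define
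\begin{equation}\label{omega}
\kappa\equiv\frac{(1+\eta)\rho^2+\sqrt{(1-\eta)^2\rho^4+4\eta\rho^2}}{2(1-\rho^2)},\qquad
\omega\equiv\frac{\kappa}{2\kappa+1}.
\end{equation}

\begin{proposition}\label{prop:normal}
Fix a normal selection model and any $\zeta>0$.

(i) The length of $\hat\Pi$ is at most $n^{-\omega+\zeta}$ with probability tending to one.

(ii) The length of any honest set for $\pi$ is at least $n^{-\omega-\zeta}$ with probability at least $1-2\alpha-o(1)$.

(iii) Suppose that $E[Y^2|D=d]<L$, $d=0,1$. If $\pi^2\Gamma_1\ne(1-\pi)^2\Gamma_0$, then (i) holds for $\hat{\mathcal B}$ and (ii) holds for any honest set for $\beta$. Otherwise they hold with $\min(2\omega,1/2)$ in place of $\omega$.
\end{proposition}

For every bounded instrument, binary or continuous,
\[
\omega=\frac{\rho^2}{1+\rho^2}.
\]
The rate improves with the degree of endogeneity and approaches the parametric rate as $\rho\to1$. The Roy model with independent normal outcomes of equal variance has $\rho^2=1/2$ and hence $\omega=1/3$.

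An instrument with normal tails does strictly better, because the sample then contains units for which the instrument and the outcome are both extreme. For small $\rho$ the exponent is about $\sqrt\eta\,\rho$, compared with $\rho^2$ for a bounded instrument. At $\rho=1/2$ it rises from $0.20$ for a binary instrument to $0.28$ for a standard normal one. The exceptional case in (iii) is $\beta'(\pi)=0$, where an error in $\pi$ has only a second-order effect on the LATE.

\section{Conclusion}

When a sample is stratified on an endogenous treatment, instrument validity bounds the population fraction treated. The bounds meet when each stratum has outcomes at which compliers are negligible, and the LATE is then identified from the stratified sample alone. Confidence sets can exploit this without assuming it.

Outside knowledge of $\pi$ remains valuable. Without it, the optimal rates are slow when endogeneity is mild, and they rely on the instrument being valid at extreme outcomes. Our critical values are also conservative: we have established optimal rates and have not optimized constants.

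\section*{References}
\begin{list}{}{\leftmargin=1.5em\itemindent=-1.5em\itemsep=0pt}
\item Armstrong, T. B. (2014). Weighted KS statistics for inference on conditional moment inequalities. \emph{Journal of Econometrics} 181, 92--116.
\item Armstrong, T. B. (2015). Adaptive testing on a regression function at a point. \emph{Annals of Statistics} 43, 2086--2101.
\item Balke, A. and J. Pearl (1997). Bounds on treatment effects from studies with imperfect compliance. \emph{Journal of the American Statistical Association} 92, 1171--1176.
\item Blanchard, G., G. Lee and C. Scott (2010). Semi-supervised novelty detection. \emph{Journal of Machine Learning Research} 11, 2973--3009.
\item Cai, T. T., M. G. Low and Y. Xia (2013). Adaptive confidence intervals for regression functions under shape constraints. \emph{Annals of Statistics} 41, 722--750.
\item Chatterjee, N. and R. J. Carroll (2005). Semiparametric maximum likelihood estimation exploiting gene-environment independence in case-control studies. \emph{Biometrika} 92, 399--418.
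\item Cosslett, S. R. (1981). Maximum likelihood estimator for choice-based samples. \emph{Econometrica} 49, 1289--1316.
\item D'Haultf{\oe}uille, X. and A. Maurel (2013). Another look at the identification at infinity of sample selection models. \emph{Econometric Theory} 29, 213--224.
\item Donoho, D. L. (1988). One-sided inference about functionals of a density. \emph{Annals of Statistics} 16, 1390--1420.
\item D\"umbgen, L. and V. G. Spokoiny (2001). Multiscale testing of qualitative hypotheses. \emph{Annals of Statistics} 29, 124--152.
\item Hahn, J., J. Ham, G. Ridder and S. Sheng (2024). Stratifying on treatment status. arXiv:2404.04700.
\item Heckman, J. J. and P. E. Todd (2009). A note on adapting propensity score matching and selection models to choice based samples. \emph{Econometrics Journal} 12, S230--S234.
\item Heckman, J. J. and E. Vytlacil (2005). Structural equations, treatment effects, and econometric policy evaluation. \emph{Econometrica} 73, 669--738.
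\item Imbens, G. W. and J. D. Angrist (1994). Identification and estimation of local average treatment effects. \emph{Econometrica} 62, 467--475.
\item Jochmans, K., M. Henry and B. Salani\'e (2017). Inference on two-component mixtures under tail restrictions. \emph{Econometric Theory} 33, 610--635.
\item Kitagawa, T. (2015). A test for instrument validity. \emph{Econometrica} 83, 2043--2063.
\item Manski, C. F. and D. McFadden (1981). Alternative estimators and sample designs for discrete choice analysis. In \emph{Structural Analysis of Discrete Data with Econometric Applications}. MIT Press.
\item Song, K. and Z. Yu (2022). Estimation and inference on treatment effects under treatment-based sampling designs. \emph{Econometrics Journal} 25, 554--575.
\item Swanson, S. A., J. M. Robins, M. Miller and M. A. Hern\'an (2015). Selecting on treatment: a pervasive form of bias in instrumental variable analyses. \emph{American Journal of Epidemiology} 181, 191--197.
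\item Vytlacil, E. (2002). Independence, monotonicity, and latent index models: an equivalence result. \emph{Econometrica} 70, 331--341.
\end{list}

\appendix
\section{Supplementary Material}

\subsection{Useful Lemmas}

Replacing $(D,Z,U,Y_0,Y_1)$ by $(1-D,-Z,1-U,Y_1,Y_0)$ gives a population in which the strata are exchanged. By this symmetry it suffices to study candidates above $\pi$. We write them as
\[
a_\varepsilon\equiv\pi+\frac{\pi(1-\pi)\varepsilon}{1+\pi\varepsilon},\qquad\varepsilon>0,
\]
so that the odds of $a_\varepsilon$ are $1+\varepsilon$ times the odds of $\pi$.

Let $\chi^2(\tilde P,P)\equiv\int(d\tilde P/dP-1)^2dP$. By Cauchy--Schwarz,
\begin{equation}\label{CS}
\left|\int g\,d\tilde P-\int g\,dP\right|^2\le\chi^2(\tilde P,P)\int g^2dP.
\end{equation}
Also, $1+\chi^2$ is multiplicative over independent observations. Hence, if a set $\mathcal C$ covers a value $\psi$ with probability at least $1-\alpha$ under $(P_0,\tilde P_1)$, then under $(P_0,P_1)$
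\begin{equation}\label{two}
\Pr(\psi\in\mathcal C)\ge1-\alpha-\left(\exp\{n\chi^2(\tilde P_1,P_1)\}-1\right)^{1/2}.
\end{equation}

\begin{lemma}\label{lem:tilt}
At $a=a_\varepsilon$, inequality (\ref{C}) holds for all triples, and (\ref{T}) holds for all triples outside $\mathcal T_1$. For a triple in $\mathcal T_1$, the left side of (\ref{T}) divided by the right side is
\begin{equation}\label{ratio}
\frac{1-\theta_1}{1-w\,(p_B-p_A)},\qquad\text{where }w\equiv\frac{\varepsilon}{1+\varepsilon p_B}\in[a_\varepsilon-\pi,\ \varepsilon].
\end{equation}
Moreover, (\ref{T}) holds for all triples if either (a) $\lambda_1\ge\varepsilon$, or (b) for every $S$, the function $z\mapsto\Pr(Y_1\in S,U\le p(z))/(1+\varepsilon p(z))$ is nondecreasing.
\end{lemma}

\begin{lemma}\label{lem:band}
With probability at least $1-\alpha/(2n_d)$, we have $|\hat P_d(R)^{1/2}-P_d(R)^{1/2}|\le t_d$ for all rectangles $R$.
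\end{lemma}

\begin{lemma}\label{lem:Q}
For $\rho\in(0,1)$, let $\sigma^2\equiv1-\rho^2$ and $Q(v,y)\equiv(v+\rho y)^2/\sigma^2-v^2$. If $K\equiv2+\tau$ is finite, then for all $(v,y)$
\[
Q(v,y)\le\kappa(Kv^2+y^2)\qquad\text{and}\qquad Q(v,y)\le\kappa\{(K-1)v^2+2y^2\}.
\]
The first bound is an equality at some point with $v,y>0$.
\end{lemma}

\begin{lemma}\label{lem:perturb}
Consider a normal selection model with $\rho=|\rho_1|$. For each $\varepsilon\in(0,1/4)$ there is a population with stratum distributions $(P_0,\tilde P_1)$ for which $a_\varepsilon$ satisfies (\ref{T}) and (\ref{C}) for all triples, and $\chi^2(\tilde P_1,P_1)\le\varepsilon^{1/\omega-o(1)}$ as $\varepsilon\to0$.
\end{lemma}

\subsection{Proofs of the Lemmas}

\begin{proof}[Proof of Lemma \ref{lem:tilt}]
If $G(A)=0$ or $G(B)=0$, both sides of (\ref{T}) and (\ref{C}) vanish. Otherwise,
\[
G_a(A)=G(A)\left\{\frac a\pi p_A+\frac{1-a}{1-\pi}(1-p_A)\right\}=\frac{1-a}{1-\pi}G(A)(1+\varepsilon p_A).
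\]
After common positive factors are removed, (\ref{T}) and (\ref{C}) read
\[
\frac{m_1(S,A)}{1+\varepsilon p_A}\le\frac{m_1(S,B)}{1+\varepsilon p_B},\qquad
\frac{m_0(S,B)}{1+\varepsilon p_B}\le\frac{m_0(S,A)}{1+\varepsilon p_A}.
\]
Monotonicity of $p$ gives $p_A\le p_B$, $m_1(S,A)\le m_1(S,B)$ and $m_0(S,B)\le m_0(S,A)$. So the second inequality always holds, and the first holds if $p_A=p_B$ or $m_1(S,B)=0$.

Formula (\ref{ratio}) follows from $(1+\varepsilon p_A)/(1+\varepsilon p_B)=1-w(p_B-p_A)$ and
\[
\varepsilon\ge w\ge\frac{\varepsilon}{1+\varepsilon}=\frac{a-\pi}{a(1-\pi)}\ge a-\pi.
\]
Under (a), $\theta_1\ge w(p_B-p_A)$, so the ratio is at most one. Under (b), $m_1(S,A)/(1+\varepsilon p_A)$ is the average over $A$ of a nondecreasing function, with weights $(1+\varepsilon p)\,dG$. It is therefore at most the average over $B$.
\end{proof}

\begin{proof}[Proof of Lemma \ref{lem:band}]
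Write $N=n_d$. By Sklar's theorem, $(Y,Z)$ can be generated by applying the marginal quantile functions to a pair with uniform marginals. Preimages of rectangles are rectangles, so we may assume uniform marginals.

There are at most $N^4$ nonempty rectangles with sides of the form $(i/N,j/N]$. The Kullback--Leibler divergence between Bernoulli distributions with means $x$ and $x'$ is at least $(\sqrt x-\sqrt{x'})^2$. The Chernoff bound thus gives, for each of these rectangles,
\[
\Pr\left(|\hat P_d(R)^{1/2}-P_d(R)^{1/2}|>s\right)\le2\exp(-Ns^2).
\]
With $Ns^2=\log(4N^5/\alpha)$, these probabilities sum to at most $\alpha/(2N)$. Any rectangle lies between two grid rectangles, the inner one possibly empty, whose probabilities differ by at most $4/N$. This adds at most $2/\sqrt N$ to the bound.
\end{proof}

\begin{proof}[Proof of Lemma \ref{lem:Q}]
We have $\sigma^2Q=\rho^2v^2+2\rho vy+\rho^2y^2$. Since $\eta=1/K$, the maximum of $Q/(Kv^2+y^2)$ is the largest eigenvalue of
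\[
\frac1{\sigma^2}\begin{bmatrix}\eta\rho^2&\sqrt\eta\,\rho\\\sqrt\eta\,\rho&\rho^2\end{bmatrix},
\]
which is $\kappa$. The entries are positive, so the eigenvector can be taken positive. Because $Q(v,y)=Q(y,v)$, we also have $Q\le\kappa(v^2+Ky^2)$. The second bound follows because, for $K\ge2$, the vector $(K-1,2)$ is a convex combination of $(K,1)$ and $(1,K)$.
\end{proof}

\begin{proof}[Proof of Lemma \ref{lem:perturb}]
After an affine transformation, $Y_1$ is standard normal and has correlation $-\rho$ with $V$. Let $\phi$ and $\Phi$ be the standard normal density and distribution function, and put $x\equiv(v+\rho y)/\sigma$. The density $f$ of $Y_1$ given $V=v$ satisfies
\[
f(y|v)=\frac{\phi(y)\phi(x)}{\sigma\phi(v)},\qquad
M(y,v)\equiv\int_{-\infty}^vf(y|u)\phi(u)\,du=\phi(y)\Phi(x).
\]
The density of $P_1$ with respect to $dy\,dG(z)$ is $M(y,z)/\pi$. Define
\[
\ell^2\equiv2\log\frac1{2\varepsilon},\qquad W\equiv\left\{(v,y):x>\sqrt{v^2+\ell^2}\right\}.
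\]
Since $\sigma<1$, increasing either coordinate of a point of $W$ keeps it in $W$.

Outside $W$ we have $f\ge2\varepsilon M$. Indeed, if $x\le0$, then $\phi(x)/\Phi(x)\ge2\phi(0)$ and so $f/M\ge2$. If $0<x\le\sqrt{v^2+\ell^2}$, then $f/M\ge\phi(x)/\phi(v)\ge2\varepsilon$.

\emph{Construction.} Keep the distributions of $Z$ and $(V,Y_0)$, and replace $f$ by the density
\[
\tilde f(y|v)\equiv(1-\nu(v))f(y|v)+2\varepsilon\phi(y)1_W(v,y),\qquad
\nu(v)\equiv2\varepsilon\int\phi(y)1_W(v,y)\,dy\le\tfrac12.
\]
This leaves $\pi$ and $P_0$ unchanged. It changes $M$ to $\tilde M=M+M^+-M^-$, where
\[
M^+(y,v)\equiv2\varepsilon\phi(y)\int_{-\infty}^v1_W(u,y)\phi(u)\,du,\qquad
M^-(y,v)\equiv\int_{-\infty}^v\nu(u)f(y|u)\phi(u)\,du.
\]
Outside $W$ we have $M^+=0$, so $\tilde f\ge f/2\ge\varepsilon M\ge\varepsilon\tilde M$. On $W$ we have $\tilde M\le(1+2\varepsilon)\phi(y)$, so $\tilde f\ge2\varepsilon\phi(y)\ge\varepsilon\tilde M$. The function $\tilde M$ is absolutely continuous in $v$, and almost everywhere
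\[
\frac{\partial}{\partial v}\frac{\tilde M(y,v)}{1+\varepsilon\Phi(v)}
=\frac{\phi(v)\{(1+\varepsilon\Phi(v))\tilde f-\varepsilon\tilde M\}}{(1+\varepsilon\Phi(v))^2}\ge0.
\]
Integrating over $y\in S$ verifies condition (b) of Lemma \ref{lem:tilt} for the new population.

\emph{Distance.} Because $M^+$ and $M^-$ are nonnegative,
\[
\pi\chi^2(\tilde P_1,P_1)\le\iint\frac{(M^+)^2}{M}\,dy\,dG+\iint\frac{(M^-)^2}{M}\,dy\,dG.
\]
Let $\xi_1,\xi_2,\xi_3$ be standard normal, independent of each other and of $Z$, and let $\wedge$ denote the minimum. We have $M^+(y,z)\le2\varepsilon\phi(y)\Pr((\xi_1,y)\in W)1_W(z,y)$, and $M\ge\phi(y)/2$ on $W$. So the first integral is at most
\begin{equation}\label{first}
8\varepsilon^2\Pr\{(\xi_1\wedge\xi_2\wedge Z,\ \xi_3)\in W\}.
\end{equation}
By Cauchy--Schwarz, $M^-(y,z)^2/M(y,z)\le\int_{-\infty}^z\nu(u)^2f(y|u)\phi(u)\,du$. So the second integral is at most
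\begin{equation}\label{second}
E[\nu(\xi_1)^21\{\xi_1\le Z\}]\le4\varepsilon^2\Pr\{(\xi_1\wedge Z,\ \xi_2\wedge\xi_3)\in W\}.
\end{equation}

Fix a finite $\tau'\in(0,\tau)$, with corresponding $K'$ and $\kappa'$, and fix $\gamma\in(0,1)$. In each of (\ref{first}) and (\ref{second}), the two coordinates $X_1,X_2$ are independent and satisfy $\Pr(X_i>s)\le C\exp(-K_is^2/2)$ for $s\ge0$. The pair $(K_1,K_2)$ is $(K',1)$ in (\ref{first}) and $(K'-1,2)$ in (\ref{second}). Hence $X\equiv K_1(X_1)_+^2+K_2(X_2)_+^2$ has $E[\exp(\gamma X/2)]<\infty$.

If $(X_1,X_2)\in W$, then $((X_1)_+,(X_2)_+)\in W$. Since $Q>\ell^2$ on $W$, Lemma \ref{lem:Q} gives $X>\ell^2/\kappa'$ in both cases. By Markov's inequality, both probabilities are $O(\varepsilon^{\gamma/\kappa'})$, and therefore $\chi^2=O(\varepsilon^{2+\gamma/\kappa'})$. As $\gamma\uparrow1$ and $\tau'\uparrow\tau$, the exponent tends to $2+1/\kappa=1/\omega$. This includes the case $\tau=\infty$.
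\end{proof}

\subsection{Proofs of the Propositions}

\begin{proof}[Proof of Proposition \ref{prop:set}]
In a population with fraction $a$, the instrument has distribution $G_a$. Inequalities (\ref{T}) and (\ref{C}) then say that $m_1(S,A)\le m_1(S,B)$ and $m_0(S,B)\le m_0(S,A)$, so they are necessary. Sufficiency is the counterpart of the sharpness result in Kitagawa (2015). We give a proof because $Z$ need not be discrete.

Suppose that $a$ satisfies the inequalities. Consider the distribution of $(Y,D,Z)$ with $\Pr(D=1)=a$ and conditional distributions $P_d$. Let $M_d(z,S)$ be a regular version of $\Pr(Y\in S,D=d|Z=z)$ under this distribution. Let $A_j(z)$ be the dyadic interval of length $2^{-j}$ that contains $z$. By martingale convergence, there is a set $\mathcal Z$ with $G_a(\mathcal Z)=1$ on which
\[
M_1(z,S)=\lim_j\frac{aP_1(S\times A_j(z))}{G_a(A_j(z))},\qquad
M_0(z,S)=\lim_j\frac{(1-a)P_0(S\times A_j(z))}{G_a(A_j(z))}
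\]
for all $S=(y,y']$ with rational endpoints. For $z<z'$ in $\mathcal Z$, the interval $A_j(z)$ eventually lies below $A_j(z')$. Thus $M_1(z,S)\le M_1(z',S)$ and $M_0(z,S)\ge M_0(z',S)$. These inequalities extend to open sets by countable additivity, and then to Borel sets by outer regularity.

Let $\tilde p(z)\equiv M_1(z,\mathbb R)$ on $\mathcal Z$, extended monotonically to $\mathbb R$. It is not almost surely constant, because $P_0$ and $P_1$ have different marginals for $Z$. For $z\in\mathcal Z$ put $F(\tilde p(z))\equiv M_1(z,\cdot)$. The measures $M_1(z,\cdot)$ are ordered, so $F$ is well defined and $F(u')-F(u)$ is a positive measure of mass $u'-u$ for $u<u'$. Extend $F$ to the closure of its domain by continuity in total variation. Set $F(0)=0$, define $F(1)$ by adding a point mass at zero to the largest measure so that the total mass is one, and interpolate linearly across gaps.

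Then $F(u)=\Pr(U\le u,Y_1\in\cdot)$ for a pair $(U,Y_1)$ with $U$ uniform. The same construction for $M_0$ gives a pair $(U,Y_0)$ with $\Pr(U>\tilde p(z),Y_0\in\cdot)=M_0(z,\cdot)$. Take $Y_0$ and $Y_1$ independent given $U$, and draw $Z$ independently from $G_a$. With $D=1\{U\le\tilde p(Z)\}$, this population has fraction $a$ and generates $(P_0,P_1)$.

The remaining claims follow from (\ref{beta}) and the linearity of the inequalities in $a$.
\end{proof}

\begin{proof}[Proof of Proposition \ref{prop:point}]
(i) If $a\in\Pi$ and $a>\pi$, then (\ref{ratio}) gives $\theta_1\ge(a-\pi)(p_B-p_A)$ on $\mathcal T_1$, so $\lambda_1>0$. Conversely, if $\lambda_1>0$, then $a_\varepsilon\in\Pi$ for $\varepsilon=\lambda_1$ by Lemma \ref{lem:tilt} and Proposition \ref{prop:set}. The claim for $\lambda_0$ follows by symmetry.

(ii) The rational function (\ref{beta}) is constant on a nondegenerate interval if and only if $\Gamma_0=\Gamma_1=0$. Now use (i).

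(iii) Suppose that $\Pi=(0,1)$, and let $a\to1$ in (\ref{T}) with $A=(-\infty,z]$ and $B=(z,\infty)$. The inequalities for $S=(-\infty,y]$ and $S=(y,\infty)$ sum to an equality, so each is an equality. Hence $Y$ and $Z$ are independent under $P_1$, and by symmetry under $P_0$.

Conversely, under independence (\ref{T}) holds at $a=1$. It also holds at $a=\pi$, and hence on $[\pi,1]$ by linearity. By Lemma \ref{lem:tilt}, $[\pi,1)\subset\Pi$, and by symmetry $(0,\pi]\subset\Pi$. Independence also gives $\Gamma_0=\Gamma_1=0$.
\end{proof}

\begin{proof}[Proof of Proposition \ref{prop:CI}]
Let $\mathcal E$ be the event that the bound in Lemma \ref{lem:band} holds in both strata. On $\mathcal E$ we have $P_d^-\le P_d\le P_d^+$, so $\Pi\subset\hat\Pi$. Moreover, $(P_d^\pm)^{1/2}$ is within $2t$ of $P_d^{1/2}$. By Minkowski's inequality with weights $(a,1-a)$, $(G_a^\pm)^{1/2}$ is within $2t$ of $G_a^{1/2}$.

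Take $a\in\hat\Pi$ with $a>\pi$ and a triple in $\mathcal T_1$. Let $x\equiv2t/\sqrt{\mu_1}$. We claim that
\[
(a-\pi)(p_B-p_A)\le\theta_1+8x.
\]
This is trivial if $x\ge1$, so let $x<1$. Each of the four factors in (\ref{T}) is at least $\mu_1$; for instance, $G_a(A)\ge\pi P_1(S\times A)\ge\mu_1$. Each factor in the first line of (\ref{hat}) is therefore between $(1-x)^2$ and $(1+x)^2$ times its counterpart in (\ref{T}). By (\ref{ratio}),
\[
1-w(p_B-p_A)\ge(1-\theta_1)\left(\frac{1-x}{1+x}\right)^4\ge1-\theta_1-8x.
\]
The claim follows from $w\ge a-\pi$. Hence $a\le\pi+b_1$, and the lower bound is symmetric.

We have $\Pr(\mathcal E)\ge1-\alpha/2$. By Chebyshev's inequality, each of the six moments falls outside its interval with probability at most $\alpha/12$. So both sets are honest.

If $\sup\Pi=1$, then $\sup\hat\Pi=1$ on $\mathcal E$. Otherwise $\sup\Pi\in\Pi$, and we apply the bound to a population that has this fraction and generates $(P_0,P_1)$. It has $\lambda_1=0$ by Proposition \ref{prop:point}. Since $\theta_1<1$ implies $\mu_1>0$, and $t\to0$, we get $b_1\to0$. The lower endpoint is symmetric, and $\Pr(\mathcal E)\to1$.
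\end{proof}

\begin{proof}[Proof of Proposition \ref{prop:binary}]
Write $\delta=\delta_n$. The measures $\Pr(Y_1\in\cdot,U\le p_0)$ for always-takers and $\Pr(Y_1\in\cdot,p_0<U\le p_1)$ for compliers are $p_1(1-\vartheta)\,dH$ and $p_1\vartheta\,dH$. Thus $\theta_1=\int_S\vartheta\,dH/H(S)$, and $\bar\vartheta\equiv\int\vartheta\,dH=1-p_0/p_1$.

(i) Let $h\equiv H(\vartheta<\delta)$, $\varepsilon\equiv c'\delta$ with $0<c'\le\bar\vartheta/4$, and $\nu\equiv2\varepsilon h/\bar\vartheta\le1/2$. Change only the distribution of $Y_1$ for compliers, replacing $p_1\vartheta\,dH$ by $p_1\tilde\vartheta\,dH$, where
\[
\tilde\vartheta\equiv(1-\nu)\vartheta+2\varepsilon1\{\vartheta<\delta\}.
\]
The total mass is unchanged, and $\tilde\vartheta\ge\min(2\varepsilon,\delta/2)=2\varepsilon$. In the new population, every triple in $\mathcal T_1$ has
\[
\theta_1=\frac{\int_S\tilde\vartheta\,dH}{\int_S(1-\vartheta+\tilde\vartheta)\,dH}\ge\frac{2\varepsilon}{1+2\varepsilon}\ge\varepsilon.
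\]
By Lemma \ref{lem:tilt}(a) and Proposition \ref{prop:set}, its stratum distributions $(P_0,\tilde P_1)$ are also generated by a population with fraction $a_\varepsilon$. Since $d\tilde P_1/dP_1=1+Z(\tilde\vartheta-\vartheta)$,
\[
\chi^2(\tilde P_1,P_1)\le\int(\tilde\vartheta-\vartheta)^2dH\le4\varepsilon^2h+\nu^2\le\frac{8\varepsilon^2h}{\bar\vartheta^2}\le\frac{8c'^2}{\bar\vartheta^2n}.
\]
For small $c'$, (\ref{two}) gives $\Pr(a_\varepsilon\in\mathcal C)\ge1-\alpha-\gamma$. Finally, $a_\varepsilon-\pi\ge\pi(1-\pi)\varepsilon/2$.

(ii) The bound is trivial if $\delta>1/4$. Otherwise, the maximality of $\delta$ gives $H(\vartheta<2\delta)>1/(4\delta^2n)$. So some interval $S\subset\{\vartheta<2\delta\}$ has $H(S)\ge1/(4k\delta^2n)$. For the triple $(S,\{0\},\{1\})$,
\[
\theta_1\le2\delta\le\tfrac12,\qquad\mu_1\ge\tfrac12\min(q,1-q)\,p_1H(S).
\]
Substitute these bounds and $t\le C\sqrt{\log n/n}$ into (\ref{b}).

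(iii) Let $n$ be large, $N\equiv\lfloor\sqrt n\rfloor$ and $\varepsilon\equiv p_0\sqrt{N\log N/(2n)}$. Define a base population with $Y_0=0$ as follows. The always-taker measure has density $p_0$ on $(0,1]$. The complier measure has density $\varepsilon$ on $(0,1]$ and puts its remaining mass at $2$. Then $\theta_1\ge\varepsilon/(p_0+\varepsilon)\ge\varepsilon$, so $a_\varepsilon\in\Pi$. By honesty, $\Pr(a_\varepsilon\in\mathcal C_n)\ge1-\alpha$ in the base population.

Split $(0,1]$ into $N$ equal cells. In population $j$, change the complier density to $0$ on the left half of cell $j$ and to $2\varepsilon$ on the right half. Setting $\vartheta=1$ outside $(0,1]$, we have $k=2$. Since $H(\vartheta=0)=p_0/(2Np_1)$, this population has $\delta_n^2\le2Np_1/(p_0n)$. Hence $a_\varepsilon-\pi\ge c\,\delta_n\sqrt{\log n}$.

Let $\Lambda_j$ be the likelihood ratio of population $j$ to the base population for one treated observation. The functions $\Lambda_j-1$ have disjoint supports and mean zero, and $E[(\Lambda_j-1)^2]\le\varepsilon^2/(p_0^2N)=\log N/(2n)$. The $\chi^2$ divergence of the equal mixture of the $N$ sample distributions from the base sample distribution is therefore at most
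\[
N^{-1}\left(1+\frac{\log N}{2n}\right)^{n_1}\le N^{-1/2}.
\]
By (\ref{CS}), $\Pr(a_\varepsilon\in\mathcal C_n)\ge1-\alpha-N^{-1/4}$ under the mixture, and hence in some population $j$.
\end{proof}

\begin{proof}[Proof of Proposition \ref{prop:normal}]
(i) The exponent (\ref{omega}) increases in $\rho$. By symmetry and Proposition \ref{prop:CI}, it suffices to show $b_1\le n^{-\omega+o(1)}$ with $\omega$ evaluated at $\rho=|\rho_1|$. Normalize $Y_1$ as in Lemma \ref{lem:perturb}, which does not change $b_1$. Let $u_n\equiv\sqrt{2\log n}$, so that $1-\Phi(su_n)=n^{-s^2+o(1)}$ for $s>0$.

Suppose that $\tau<\infty$. By Lemma \ref{lem:Q}, we can choose $v,y>0$ with $Kv^2+y^2=1/(2\kappa+1)=1-2\omega$ and $Q(v,y)=\omega$. For small $s>0$, take
\[
S=(yu_n,\infty),\qquad A=(vu_n,(v+s)u_n],\qquad B=((v+2s)u_n,\infty).
\]
Then $G(A)=n^{-\tau v^2+o(1)}$, $G(B)=n^{-\tau(v+2s)^2+o(1)}$, and
\[
p_B-p_A\ge\Phi((v+2s)u_n)-\Phi((v+s)u_n)=n^{-(v+s)^2+o(1)}.
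\]
Given $Y_1\in S$ and any value of $Z$ in $A\cup B$, the probability of $D=0$ is at most $1-\Phi((v+\rho y)u_n/\sigma)$. Together with (\ref{theta}), this gives
\[
\theta_1\le n^{-\omega-v^2+o(1)},\qquad\mu_1\ge n^{-y^2-\tau(v+2s)^2+o(1)}.
\]
Since $t=n^{-1/2+o(1)}$, we obtain
\[
b_1\le n^{O(s)+o(1)}\left(n^{-\omega}+n^{-(1-Kv^2-y^2)/2}\right)=n^{-\omega+O(s)+o(1)},
\]
and $s$ is arbitrary.

If $\tau=\infty$, then $\kappa=\rho^2/\sigma^2$. Fix bounded intervals $A$ below $B$, both of positive probability, so that $p_A<p_B$. Take $S=(yu_n,\infty)$ with $y=\sqrt{1-2\omega}$. In the same way, $\theta_1\le n^{-\kappa y^2+o(1)}=n^{-\omega+o(1)}$ and $\mu_1\ge n^{-y^2+o(1)}$. Again $b_1\le n^{-\omega+o(1)}$.

(ii) By symmetry, assume that $\rho=|\rho_1|$. Apply Lemma \ref{lem:perturb} with $\varepsilon=n^{-\omega-s}$, where $0<s<\zeta/2$. Then $n\chi^2(\tilde P_1,P_1)\to0$. By Proposition \ref{prop:set}, a population with fraction $a_\varepsilon$ generates $(P_0,\tilde P_1)$. By (\ref{two}), an honest set contains both $\pi$ and $a_\varepsilon$ with probability at least $1-2\alpha-o(1)$. Their distance is of order $\varepsilon$.

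(iii) The expression (\ref{beta}) is smooth in $a$ and the six moments near their true values. Its derivatives in $a$ are
\[
\beta'(\pi)=\frac1{\Delta_J}\left(\frac{\Gamma_1}{(1-\pi)^2}-\frac{\Gamma_0}{\pi^2}\right),\qquad
\beta''(\pi)=\frac2{\Delta_J}\left(\frac{\Gamma_1}{(1-\pi)^3}+\frac{\Gamma_0}{\pi^3}\right).
\]
In the normal model, $E[Y|D=1,Z=z]$ is a nonconstant affine function of $\phi(z)/\Phi(z)$. It is thus strictly monotone, and $\Gamma_1\ne0$. If $\beta'(\pi)=0$, then $\Gamma_0$ has the same sign as $\Gamma_1$, so $\beta''(\pi)\ne0$.

With probability tending to one, $\hat\Pi$ lies within $n^{-\omega+o(1)}$ of $\pi$. Every point of $\hat{\mathcal B}$ is then within $\sup_{a\in\hat\Pi}|\beta(a)-\beta(\pi)|+O_p(n^{-1/2})$ of $\beta$. A Taylor expansion gives the upper bound in both cases.

For the lower bound, use the alternative population from (ii). The argument is the same when the control stratum is the one perturbed. By (\ref{CS}), the stratum means of $Y$, $J$, $YJ$ and $Y^2$ change by $o(n^{-1/2})$. The alternative therefore satisfies the moment bound for large $n$, and its parameter $\tilde\beta$ satisfies
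\[
\tilde\beta-\beta=\beta(a_\varepsilon)-\beta(\pi)+o(n^{-1/2}).
\]
If $\beta'(\pi)\ne0$, choose $s$ so small that $\omega+s<1/2$. The difference is then of exact order $n^{-\omega-s}$. If $\beta'(\pi)=0$ and $\omega<1/4$, choose $s$ so small that $\omega+s<1/4$. The difference is then of exact order $n^{-2\omega-2s}$.

If $\beta'(\pi)=0$ and $\omega\ge1/4$, use instead the population in which $h=n^{-1/2-s}$ is added to $Y_1$. This adds $h$ to $\beta$ and preserves the moment bound for large $n$. Because $Y_1$ given $(V,Z)$ is normal with fixed variance, $\chi^2(\tilde P_1,P_1)=O(h^2)=o(1/n)$.

In all three cases, (\ref{two}) shows that an honest set contains both $\beta$ and $\tilde\beta$ with probability at least $1-2\alpha-o(1)$.
\end{proof}

\end{document}
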